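# A short proof of Rio's local invariance principle

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^{(n)}$ be the empirical process of $n\ge2$ independent observations on $[0,1]^d$, $d\ge 2$, whose common density is bounded above and away from zero. Let $\mathscr S$ be a suitably measurable Vapnik–Chervonenkis class of functions with values in $[-1,1]$ and variation at most $K(\mathscr S)$. We give a short proof of the exponential inequality of Rio (1994) for the uniform distance on $\mathscr S$ between $X^{(n)}$ and a Brownian bridge. The argument is one induction along the dyadic scheme of Komlós, Major and Tusnády, and it does not use Tusnády's lemma. It gives the almost sure rate
$$n^{-1/(2d)}\sqrt{K(\mathscr S)\log n}+n^{-1/2}\log n$$
without the local condition on the variation that Rio required for this rate.

*Mathematics Subject Classifications:* 60F17, 60E15

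## 1 Introduction and results

We suppose that the probability space carries an atomless random variable independent of the sample. All auxiliary random variables are generated from it.

*Definitions and notations.* Let $I=[0,1]$ and let $\lambda$ be Lebesgue measure on $I^d$. The observations $x_1,x_2,\dots$ are independent with law $\mu=f\lambda$, where
$$\rho=\sup f/\inf f<\infty .$$
This holds in particular if $f$ is continuous and strictly positive on the closed cube. The empirical process is
$$X^{(n)}(h)=n^{-1/2}\sum_{i=1}^n\Big(h(x_i)-\int h\,d\mu\Big).$$
By a Brownian bridge we mean a centered Gaussian process with the covariance of $X^{(n)}$.

Let $\mathscr S$ be a class of measurable functions from $I^d$ into $[-1,1]$. For a law $P$, put $d_P(g,h)=\int|g-h|\,dP$. Write $N(\varepsilon,\mathscr S,P)$ for the largest size of a subset of $\mathscr S$ whose mutual $d_P$-distances exceed $\varepsilon$. We call $\mathscr S$ a VC class if, for every finitely supported $P$,
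$$N(\varepsilon,\mathscr S,P)\le C(\mathscr S)\,\varepsilon^{-d(\mathscr S)},\qquad 0<\varepsilon<1. \tag{1.1}$$
Condition $(\mathscr M)$ requires a map $T$ from a Suslin space onto $\mathscr S$ such that $T(y)(x)$ is jointly measurable in $(x,y)$. Its only role is to make the suprema below measurable, after completion.

The variation of $h$ in a box $Q$ is
$$K(h,Q)=\sup_g\int h\operatorname{div}g\,d\lambda ,$$
where $g$ ranges over the smooth vector fields of Euclidean norm at most $1$ with compact support in the interior of $Q$. Condition UBV means that $K(\mathscr S)=\sup_{h\in\mathscr S}K(h,I^d)$ is finite. Condition LUBV means that, for some $K_{\rm loc}\ge1$, every $h\in\mathscr S$ has variation at most $K_{\rm loc}a^{d-1}$ in every subcube of side $a$ with edges parallel to the axes.

Komlós et al. (1975) introduced the dyadic coupling for the class of intervals. Massart (1989) extended it to classes of sets in higher dimension. Koltchinskii (1994) and Rio (1994) treated classes of functions through their Haar expansions. Rio's Theorem 1.1 bounds $\sqrt n\sup_{\mathscr S}|X^{(n)}-B_n|$, outside an event of probability $e^{-t}$ and for $t\ge C\log n$, by a multiple of
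$$\sqrt{n^{(d-1)/d}K(\mathscr S)\,t}+c(n)\,t .$$
Here $c(n)=\sqrt{\log n}$ in general and $c(n)=\sqrt{K_{\rm loc}}$ under LUBV (see the remarks below). Cattaneo and Yu (2024) generalize this theorem by building on Rio's argument, and both forms of $c(n)$ appear in their bound.

These proofs rest on Tusnády's lemma for the binomial law. Chatterjee (2012) and Krishnapur (2020) found simpler approaches to that one-dimensional step. For classes of functions a second difficulty remains. The number of points in a dyadic cell differs from its mean, so the binomial and Gaussian variables attached to the cell have different conditional variances. Rio expands this difference over all the ancestors of the cell. He then estimates the resulting quadratic expression in a series of lemmas, and this is the source of $c(n)$.

We make no such expansion. Each cell is given a penalty for the deviation of its count, weighted by a concave function of the variance of $h$ on the cell. One application of Hölder's inequality shows that the penalty of a cell pays for the variance mismatch and for the penalties of its two halves.

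Two earlier ideas lie behind this. Chatterjee (2012, Theorem 1.4) carries a quadratic penalty through an induction for random walk bridges. The concave weight is borrowed from Bellman function proofs of Carleson-type embeddings (see Nazarov et al. 1999).

*Statement of results.* We prove Rio's theorem with $c(n)=1$.

**Theorem 1.1** *Let $d\ge2$, $n\ge2$ and $\rho<\infty$. Let $\mathscr S$ be a class of functions from $I^d$ into $[-1,1]$ satisfying* (1.1), UBV *and $(\mathscr M)$. There is a Brownian bridge $B_n$, almost surely continuous on $(\mathscr S,d_\mu)$, such that for all $t\ge C\log n$,*
$$\mathbb P\Big(\sqrt n\sup_{h\in\mathscr S}|X^{(n)}(h)-B_n(h)|\ge C\rho\sqrt{n^{(d-1)/d}K(\mathscr S)\,t}+Ct\Big)\le e^{-t}.$$
*The constant $C$ depends only on $d$, $d(\mathscr S)$ and $C(\mathscr S)$.*

Taking $t=\max(C,2)\log n$ and applying the Borel–Cantelli lemma gives the following.

**Corollary 1.1** *Let $d\ge2$ and $\rho<\infty$. Let $(\mathscr S_n)$ be classes as in Theorem 1.1, with the same constants in* (1.1). *There are Brownian bridges $B_n$, almost surely continuous on $(\mathscr S_n,d_\mu)$, such that*
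$$\sup_{h\in\mathscr S_n}|X^{(n)}(h)-B_n(h)|=O\big(n^{-1/(2d)}\sqrt{K(\mathscr S_n)\log n}+n^{-1/2}\log n\big)\quad\text{a.s.}$$

*Remarks.* Since $K_{\rm loc}\ge1$ and $n\ge2$, Theorem 1.1 contains both cases of Rio's theorem. Two points in the printed statement of that theorem need comment.

First, under LUBV it reads $c(n)=\sqrt{K(\mathscr S)}$, whereas Rio's proof and his Corollary 1.1 involve $K_{\rm loc}$. The printed form follows from ours when $K(\mathscr S)\ge1$, but it is false for small $K(\mathscr S)$. Indeed, for closed balls of radius in $[0,r]$, $K(\mathscr S)$ tends to $0$ with $r$, while the ball $\{x_1\}$ always produces an error equal to $1$.

Second, Rio fixes $f$ and does not display the dependence on it, which enters through his change of variables. We display it as the factor $\rho$, equal to $1$ for the uniform law. Some such factor is needed. Concentrating $\mu$ on a cube of side $r$ and shrinking the class accordingly multiplies $K(\mathscr S)$ by $r^{d-1}$. It does not reduce the error, which for balls is at least of order $n^{(d-1)/(2d)}$ (Beck 1985).

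In Sect. 2 we construct $B_n$ and bound the error for one function. In Sect. 3 we choose the cells and make the bound uniform. Apart from elementary facts, the only results quoted without proof are Dudley's entropy bound and Gaussian concentration, both used in the last step.

## 2 Strong approximation

In this section $d\ge1$ is arbitrary, and $h$ is any measurable function from $I^d$ into $[-1,1]$.

*Notations.* Define $L$ by $2^L\le n<2^{L+1}$. We are given measurable partitions $\mathscr P_0=\{I^d\},\mathscr P_1,\dots,\mathscr P_L$. Each cell $Q\in\mathscr P_j$, $j<L$, is the union of two cells $Q_+,Q_-\in\mathscr P_{j+1}$ of equal $\mu$-measure. We write $|Q|=j$ if $Q\in\mathscr P_j$. Put
$$m_Q=n\mu(Q),\qquad N_Q=\operatorname{Card}\{i\le n:x_i\in Q\},\qquad S_Q=N_{Q_+}-N_{Q_-}.$$
Let $h_Q$ and $v_Q\in[0,1]$ be the mean and the variance of $h$ under $\mu(\cdot\mid Q)$, and set
$$\gamma_Q=\tfrac12(h_{Q_+}-h_{Q_-}),\qquad V(h)=\sum_{|Q|\le L}v_Q .$$

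**Theorem 2.1** *There is a Brownian bridge $B_n$, indexed by the bounded measurable functions, such that $\Delta(h)=\sqrt n\,(X^{(n)}(h)-B_n(h))$ satisfies*
$$\log\mathbb E\,e^{\theta\Delta(h)}\le128\,\theta^2V(h)\qquad\text{for }|\theta|\le1/32 \tag{2.1}$$
*whenever $|h|\le1$. Consequently, for $x>0$,*
$$\mathbb P\big(|\Delta(h)|\ge23\sqrt{V(h)x}+64x\big)\le2e^{-x}. \tag{2.2}$$

*Remarks.* If $h$ is constant on the cells of $\mathscr P_L$, then $V(h)\le2\sum_Q\gamma_Q^2$. So the variance term has the same order as in Rio's Theorem 2.1, while the coefficient of $x$ is now absolute. We have not tried to optimize the constants.

*Proof of Theorem 2.1* We use two lemmas, proved in the Appendix. The first replaces Tusnády's lemma and is a version of Theorem 3.1 of Chatterjee (2012). Let $\Phi$ be the standard normal distribution function.

**Lemma 2.1** *Let $S$ be a sum of $k\ge0$ independent symmetric signs, and let $U$ be uniform on $[-1,1]$ and independent of $S$. Let $F_k$ be the distribution function of $S+U$. Then $\xi=\Phi^{-1}(F_k(S+U))$ is standard normal and*
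$$\mathbb E\,e^{s(S-\sqrt k\,\xi)}\le e^{32s^2}\qquad\text{for }|s|\le1/8 .$$

The second lemma concerns the penalty
$$D(k,m)=\frac{(k-m)^2}{k+m},\qquad k\ge0,\ m>0.$$
We write $D'=\partial D/\partial k$ and use the convention $0/0=0$.

**Lemma 2.2** *With $D$ and $D'$ evaluated at $(k,m)$:*

(i) $(\sqrt k-\sqrt m)^2\le D$ *and* $k\le D+3m$;

(ii) $kD'^2\le2D$;

(iii) $D\big(\frac{k+s}2,\frac m2\big)\le\frac12\big(D+D's+s^2/k\big)$ *for* $|s|\le k$.

We also note that the even moments of a sum $S$ of $k$ signs are at most those of $N(0,k)$, as one sees by expanding the powers. Hence
$$\mathbb E\,e^{sS}\le e^{ks^2/2}\quad(s\in\mathbb R),\qquad \mathbb E\,e^{sS^2/k}\le(1-2s)^{-1/2}\le e^{2s}\quad(0\le s\le\tfrac14). \tag{2.3}$$

*Construction of $B_n$.* Take variables $U_Q$ uniform on $[-1,1]$ and a Gaussian white noise $W$ on $L^2(\mu)$, all independent of one another and of the sample. For $|Q|<L$ put
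$$\xi_Q=\Phi^{-1}\big(F_{N_Q}(S_Q+U_Q)\big).$$
Let $\mathscr F_j$ be generated by the events $\{x_i\in Q\}$, $i\le n$, $|Q|=j$, and by the $U_Q$ with $|Q|<j$. Given $\mathscr F_j$, the observations are independent, and each has law $\mu$ conditioned on its cell. So the pairs $(S_Q,U_Q)$, $|Q|=j$, are conditionally independent, and each is distributed as in Lemma 2.1 with $k=N_Q$.

The $\xi_Q$, $|Q|=j$, are therefore independent standard normal given $\mathscr F_j$, and they are $\mathscr F_{j+1}$-measurable. It follows that the whole family $(\xi_Q)$ is independent standard normal.

Let $h^*=h-h_Q$ on each $Q\in\mathscr P_L$. The Haar expansion
$$h-\int h\,d\mu=\sum_{|Q|<L}\gamma_Q(\mathbb 1_{Q_+}-\mathbb 1_{Q_-})+h^*$$
is orthogonal in $L^2(\mu)$. Hence
$$B_n(h)=\sum_{|Q|<L}\gamma_Q\sqrt{\mu(Q)}\,\xi_Q+W(h^*)$$
defines a Brownian bridge, and
$$\Delta(h)=\sum_{|Q|<L}\gamma_Q(S_Q-\sqrt{m_Q}\,\xi_Q)+\sum_{i=1}^nh^*(x_i)-\sqrt n\,W(h^*). \tag{2.4}$$

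*The weights.* Put $w_Q=\psi(v_Q)$, where $\psi(v)=v-v^2/4$. Fix a cell $Q$ with $|Q|<L$, drop the index $Q$, and use the indices $\pm$ for its halves. Set
$$\bar v=\tfrac12(v_++v_-),\qquad\bar w=\tfrac12(w_++w_-),\qquad\delta=\tfrac12(w_+-w_-).$$
We have $v=\bar v+\gamma^2$, and $\frac12\le\psi'\le1$ on $[0,1]$. Therefore $w\ge\psi(\bar v)+\gamma^2/2$ and $\psi(\bar v)-\bar w=(v_+-v_-)^2/16\ge\delta^2/4$. Thus
$$w\ge\bar w+\gamma^2/2+\delta^2/4. \tag{2.5}$$

*Control of one split.* Let $|\theta|\le1/32$, $\kappa=4\theta^2$ and $D_Q=D(N_Q,m_Q)$. For $|Q|=j<L$, put
$$Y=\theta\gamma(S-\sqrt m\,\xi)+\kappa(w_+D_++w_-D_-).$$
We claim that
$$\log\mathbb E(e^{Y}\mid\mathscr F_j)\le\kappa wD+128\,\theta^2v. \tag{2.6}$$

*Proof of* (2.6) Write $k=N_Q$. The two halves contain $(k\pm S)/2$ points, so Lemma 2.2(iii) gives
$$Y\le\kappa\bar wD+A_1+A_2+A_3+A_4,$$
where
$$A_1=\theta\gamma(S-\sqrt k\,\xi),\quad A_2=\theta\gamma(\sqrt k-\sqrt m)\xi,\quad A_3=\kappa\delta D'S,\quad A_4=\kappa\bar wS^2/k .$$
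Let $\Lambda(A)=\frac14\log\mathbb E(e^{4A}\mid\mathscr F_j)$. We use in turn Lemma 2.1, Lemma 2.2(i), (2.3) with Lemma 2.2(ii), and (2.3) again. Since $|\gamma|\le1$ and $\kappa\le1/16$, they give
$$\begin{aligned}
\Lambda(A_1)&\le128\,\theta^2\gamma^2,\\
\Lambda(A_2)&=2\theta^2\gamma^2(\sqrt k-\sqrt m)^2\le\kappa D\,\gamma^2/2,\\
\Lambda(A_3)&\le2\kappa^2\delta^2kD'^2\le\kappa D\,\delta^2/4,\\
\Lambda(A_4)&\le2\kappa\bar w\le8\,\theta^2\bar v .
\end{aligned}$$
By Hölder's inequality, the left side of (2.6) is at most
$$\kappa D\,(\bar w+\gamma^2/2+\delta^2/4)+128\,\theta^2(\gamma^2+\bar v).$$
Now (2.6) follows from (2.5). □

*The induction.* For $0\le j\le L$, define the $\mathscr F_j$-measurable variable
$$M_j=\theta\sum_{|Q|<j}\gamma_Q(S_Q-\sqrt{m_Q}\,\xi_Q)+\kappa\sum_{|Q|=j}w_QD_Q .$$
Then $M_0=0$, because $D(n,n)=0$. By (2.6) and the conditional independence of the cells of $\mathscr P_j$,
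$$\mathbb E(e^{M_{j+1}}\mid\mathscr F_j)\le\exp\Big(M_j+128\,\theta^2\sum_{|Q|=j}v_Q\Big),\qquad j<L. \tag{2.7}$$

It remains to treat the last two terms of (2.4). Given $\mathscr F_L$, the $h^*(x_i)$ are independent, centered and bounded by $2$, with variance $v_Q$ if $x_i\in Q$. The variable $\sqrt n\,W(h^*)$ is independent of them and normal with variance $\sum_{|Q|=L}m_Qv_Q$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional log-Laplace transform of these two terms at $\theta$ is at most
$$\theta^2\sum_{|Q|=L}v_Q(N_Q+m_Q/2)\le\sum_{|Q|=L}\big(\kappa w_QD_Q+7\theta^2v_Q\big).$$
Here we used Lemma 2.2(i), $m_Q<2$ and $v_Q\le4w_Q$. Therefore
$$\mathbb E(e^{\theta\Delta(h)}\mid\mathscr F_L)\le\exp\Big(M_L+7\theta^2\sum_{|Q|=L}v_Q\Big).$$
Applying (2.7) for $j=L-1,\dots,0$ proves (2.1). Markov's inequality with $|\theta|=\min\big(1/32,\sqrt{x/(128V(h))}\big)$ then gives (2.2). □

## 3 A local invariance principle for empirical processes

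From now on $d\ge2$.

*Proof of Theorem 1.1* We first choose partitions for which $V(h)$ is controlled by the variation of $h$. We then apply (2.2) on a net of $\mathscr S$ and bound the oscillations of the two processes.

*Choice of the cells.* Start from $I^d$. Cut each box, perpendicularly to one of its longest sides, into two boxes of equal $\mu$-measure. Cells of equal mass are also used by Cattaneo and Yu (2024) and by Huang et al. (2026). They make a change of variables unnecessary. Let $B_n$ be the bridge that Theorem 2.1 associates with these partitions.

**Lemma 3.1** *For every $h\in\mathscr S$, $\ V(h)\le14\sqrt d\,\rho^2\,n^{(d-1)/d}K(\mathscr S)$.*

*Proof.* Let $a=\inf f\le1$ and $b=\sup f$. A cut leaves each half at least a fraction $a/(a+b)\ge1/(2\rho)$ of the side that is cut. By induction, all sides of a cell $Q$ are at least $\ell/(2\rho)$, where $\ell$ is its longest side. If $|Q|=j$, then $\lambda(Q)\le2^{-j}/a$, and so
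$$\ell\le2\rho\,a^{-1/d}2^{-j/d}\le2\rho\,a^{-1}2^{-j/d}.$$

Let $c$ be the Lebesgue mean of $h$ on $Q$. We have the Poincaré inequality
$$\int_Q|h-c|\,d\lambda\le\sqrt d\,\ell\,K(h,Q). \tag{3.1}$$
Indeed, the left side is at most $\lambda(Q)^{-1}\iint_{Q\times Q}|h(x)-h(y)|\,dx\,dy$. For smooth $h$, passing from $x$ to $y$ one coordinate at a time bounds this by
$$\ell\sum_i\int_Q|\partial_ih|\le\sqrt d\,\ell\int_Q\|\nabla h\|.$$
For general $h$, apply this to mollifications $h_\varepsilon$ on a box $Q'$ compactly contained in the interior of $Q$. There $\int_{Q'}\|\nabla h_\varepsilon\|\le K(h,Q)$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $Q'\uparrow Q$ gives (3.1).

Since $|h-c|\le2$, we obtain
$$v_Q\le2^j\int_Q(h-c)^2d\mu\le2^{j+1}b\int_Q|h-c|\,d\lambda\le4\sqrt d\,\rho^2\,2^{j(d-1)/d}K(h,Q).$$
Test fields with disjoint supports can be added, so $\sum_{|Q|=j}K(h,Q)\le K(\mathscr S)$. Finally, as $d\ge2$,
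$$\sum_{j\le L}2^{j(d-1)/d}\le\frac{n^{(d-1)/d}}{1-2^{-1/2}}\le\tfrac72\,n^{(d-1)/d}.\qquad\square$$

*Uniform control.* Write $A=C(\mathscr S)$ and $\nu=d(\mathscr S)$. Below, $C_1$ and $C_2$ depend only on $A$ and $\nu$.

Inequality (1.1) also holds for $P=\mu$. Indeed, by the law of large numbers, a finite family that is $\varepsilon$-separated for $d_\mu$ is $\varepsilon$-separated for some empirical measure. So there is a set $\mathscr S_0\subset\mathscr S$ with at most $An^\nu$ elements such that every $h\in\mathscr S$ is within $d_\mu$-distance $1/n$ of some $h_0\in\mathscr S_0$. For such a pair,
$$|\Delta(h)|\le|\Delta(h_0)|+Z(h_0)+1+\sqrt n\,\omega, \tag{3.2}$$
where
$$Z(h_0)=\sup_{h:\,d_\mu(h,h_0)\le1/n}\ \sum_{i=1}^n|h-h_0|(x_i),\qquad\omega=\sup_{d_\mu(g,h)\le1/n}|B_n(g)-B_n(h)|,$$
and $g,h$ range over $\mathscr S$. We bound $Z(h_0)$ by the classical symmetrization of Vapnik and Chervonenkis (1971).

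**Lemma 3.2** *For every $h_0\in\mathscr S$, $\ \mathbb E\,e^{Z(h_0)/5}\le3A(2n)^\nu$.*

*Proof.* Let $\mathscr G$ be the class of functions $g=|h-h_0|$ occurring in $Z(h_0)$. They take values in $[0,2]$ and have mean at most $1/n$. Let $(x_i')$ be an independent copy of the sample, and put $\Gamma(g)=\sum_i(g(x_i)-2g(x_i'))$. By Jensen's inequality,
$$\mathbb E\,e^{Z(h_0)/5}\le e^{2/5}\,\mathbb E\sup_{g\in\mathscr G}e^{\Gamma(g)/5}.$$

Exchange $x_i$ and $x_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law. Now condition on the $2n$ points before the exchanges, and apply (1.1) to their empirical measure with $\varepsilon=1/(2n)$. We get at most $A(2n)^\nu$ elements of $\mathscr G$ such that, whatever the exchanges, the maximum of $\Gamma$ over them is at least $\sup_{\mathscr G}\Gamma-2$.

For each of these elements, the conditional expectation of $e^{\Gamma(g)/5}$ is a product of factors
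$$\tfrac12\big(e^{(y-2z)/5}+e^{(z-2y)/5}\big)=e^{-(y+z)/10}\cosh\tfrac{3(y-z)}{10},\qquad y,z\in[0,2].$$
Each factor is at most $1$, because $\cosh u\le e^{u^2/2}$ and $(y-z)^2\le2(y+z)$. Hence $\mathbb E\,e^{Z(h_0)/5}\le e^{4/5}A(2n)^\nu$. □

For $\omega$ we use two standard facts (see Giné and Nickl 2016, Chap. 2). Let $B$ be a centered Gaussian process, and let $N(\varepsilon)$ be the covering numbers of its index set for the pseudometric $\|B(g)-B(h)\|_2$. Suppose that $J(\eta)=\int_0^\eta\sqrt{\log2N(\varepsilon)}\,d\varepsilon$ is finite.

* *Dudley's bound.* $B$ has a version with uniformly continuous paths. Its modulus of continuity $\omega_\eta$ at distance $\eta$ satisfies $\mathbb E\,\omega_\eta\le C_0J(\eta)$, with $C_0$ absolute.
* *Gaussian concentration.* For $x>0$, $\ \mathbb P(\omega_\eta>\mathbb E\,\omega_\eta+\eta\sqrt{2x})\le e^{-x}$.

In our case $\|B_n(g)-B_n(h)\|_2^2\le2d_\mu(g,h)$, so $N(\varepsilon)\le A(2/\varepsilon^2)^\nu$ for $\varepsilon\le1$. We take the continuous version of $B_n$, which is also continuous for $d_\mu$. This does not affect (2.2). With $\eta=\sqrt{2/n}$ we get
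$$\mathbb P\big(\sqrt n\,\omega>C_1\sqrt{\log n}+2\sqrt x\big)\le e^{-x}. \tag{3.3}$$

Now apply (2.2) and Lemma 3.2 to every $h_0\in\mathscr S_0$, and use (3.2) and (3.3). Outside an event of probability at most
$$\big(2An^\nu+3A^2(2n^2)^\nu+1\big)e^{-x}\le n^{C_2}e^{-x},$$
we have
$$\sup_{h\in\mathscr S}|\Delta(h)|\le23\sqrt{x\sup_{h\in\mathscr S}V(h)}+69x+1+C_1\sqrt{\log n}+2\sqrt x .$$
Take $x=2t$ with $t\ge\max(C_2,2)\log n$. The exceptional probability is then at most $e^{-t}$, and the last four terms are at most a constant multiple of $t$. Lemma 3.1 bounds the first term, and Theorem 1.1 follows. □

## Appendix: Proofs of the lemmas of Sect. 2

### A. Proof of Lemma 2.1

The smoothing by $U$, formula (A.1) and the moment inequality (A.2) are due to Chatterjee (2012). He obtains (A.2) for a coupling produced by a fixed point theorem. We obtain it for the quantile coupling by one integration by parts. Related bounds by Stein kernels are in Ledoux et al. (2015) and in Laha and Austern (2026).

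Since $F_k$ is continuous, $\xi$ is standard normal. The case $k=0$ is trivial, so let $k\ge1$. On $]0,1[$ define
$$y=F_k^{-1},\qquad z=\sqrt k\,\Phi^{-1},\qquad G(u)=\int_u^1y,\qquad H(u)=\int_u^1z .$$
At the uniform random point $u=F_k(S+U)$ we have $y=S+U$ and $z=\sqrt k\,\xi$. Both $y$ and $z$ are increasing with integral zero, so $G,H\ge0$. Also $H=\sqrt k\,\Phi'\circ\Phi^{-1}$, which gives $Hz'=k$.

We next compute $\tau=Gy'$. Let $p_s=\mathbb P(S=s)$. The relation $(k-s)p_s=(k+s+2)p_{s+2}$ gives, by telescoping, $\sum_{s'>s}s'p_{s'}=(k-s)p_s/2$. Where $|y-s|<1$, we therefore have $y'=2/p_s$ and
$$G=\frac{p_s}2\Big(k-s+\frac{(s+1)^2-y^2}2\Big).$$
Hence
$$\tau=k-SU+(1-U^2)/2. \tag{A.1}$$

Put $r=y-z$, so that $(G-H)'=-r$. By the inequality between the arithmetic and geometric means,
$$(G-H)r'=\tau+k-Gz'-Hy'\le\tau+k-2\sqrt{\tau k}=(\sqrt\tau-\sqrt k)^2 .$$
For an even integer $q\ge2$, integration by parts gives
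$$\int_0^1r^q=(q-1)\int_0^1r^{q-2}(G-H)r'\le(q-1)\int_0^1r^{q-2}(\sqrt\tau-\sqrt k)^2 .$$
The boundary terms vanish, because at distance $\varepsilon$ from $0$ or $1$ we have $r=O(\sqrt{|\log\varepsilon|})$ and $G+H=O(\varepsilon\sqrt{|\log\varepsilon|})$. By Hölder's inequality,
$$\|r\|_q\le\sqrt{q-1}\,\|\sqrt\tau-\sqrt k\|_q. \tag{A.2}$$

By (A.1), $|\sqrt\tau-\sqrt k|\le|\tau-k|/\sqrt k\le(|S|+\frac12)/\sqrt k$. Comparison with Gaussian moments gives $\|S\|_q\le\sqrt{k(q-1)}$. So $R=S-\sqrt k\,\xi=r-U$ satisfies
$$\|R\|_q\le(q-1)+\tfrac12\sqrt{q-1}+1\le\tfrac54\,q .$$
Changing the sign of $(S,U)$ changes the sign of $\xi$, so $R$ is symmetric. Since $q!\ge(q/e)^q$ and $5e/4<4$, we conclude that for $|s|\le1/8$,
$$\mathbb E\,e^{sR}=\sum_{q\text{ even}}\frac{s^q\,\mathbb ER^q}{q!}\le\sum_{q\text{ even}}(4s)^q=\frac1{1-16s^2}\le e^{32s^2}.\qquad\square$$

### B. Proof of Lemma 2.2

The first inequality in (i) follows from $(\sqrt k+\sqrt m)^2\ge k+m$. The second follows from
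$$D=k-3m+\frac{4m^2}{k+m}. \tag{B.1}$$

Differentiation gives $D'=(k-m)(k+3m)/(k+m)^2$, so
$$kD'^2=D\cdot\frac{k(k+3m)^2}{(k+m)^3}.$$
The three numbers $4k$, $k+3m$, $k+3m$ have arithmetic mean $2(k+m)$. Their product is therefore at most $8(k+m)^3$, which proves (ii).

For (iii) we may assume $k>0$. By (B.1),
$$D(k+s,m)-D-D's=\frac{4m^2s^2}{(k+m)^2(k+m+s)}\le\frac{4ms^2}{(k+m)^2}\le\frac{s^2}k ,$$
since $k+s\ge0$ and $4km\le(k+m)^2$. As $D$ is homogeneous of degree one, (iii) follows. □
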